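\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}{Corollary}[theorem]

\title{Adaptive Relaxation in the Sampling Kaczmarz Motzkin Method:\\
A Threshold at Sample Size Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{Sampling Kaczmarz Motzkin} (SKM) method solves a consistent system $Ax\le b$ with $m$ unit rows by drawing $\beta$ rows and taking a relaxed projection onto the most violated one. Morshed, Islam and Noor-E-Alam introduced two variants, GSKM and PASKM, whose iteration bounds remain quadratic in the Hoffman constant, and they proposed adaptive parameter selection as future work. We determine the worst-case limit of adaptivity when the relaxations lie in $[0,2]$ and earlier iterates are combined convexly. For fixed dimension $n\ge3$, $m\ge4$ and large max-norm Hoffman constant $H$, the optimal expected number of iterations that halves the distance to the feasible region has order
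\[
\min\{mH^2,\ m^{\beta}H\}\quad\text{if }\beta\le3,
\qquad\qquad
mH^2/\beta\quad\text{if }\beta\ge4 .
\]
So the dependence on $H$ can be made linear on every system exactly when at most three rows are sampled. The upper bounds use SKM itself; the linear one uses relaxations chosen with knowledge of the whole system. The lower bounds come from one explicit family in $\R^3$ and hold even for such informed choices. We also give six equations in three unknowns on which no such relaxation or averaging improves the rate of the Motzkin method by more than a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns row-action methods for the \textit{Linear Feasibility} (LF) problem
\begin{align}\label{eq:LF}
Ax\le b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{align}
Their standard iteration bounds grow like the square of the Hoffman constant \cite{hoffman}. We ask whether a good choice of parameters can remove the square when rows are selected by greedy sampling. We begin with the methods involved and what is known about their speed.

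\paragraph{Randomized Kaczmarz (RK) and Motzkin Method (MM)}
Both methods move the current point towards one violated constraint, by $\delta$ times its distance to that constraint. The value $\delta=1$ gives a projection and $\delta=2$ a reflection. MM takes the most violated constraint \cite{agmon,motzkin}, while RK takes a random one \cite{strohmer,lewis}. Goffin \cite{goffin} and Telgen \cite{telgen} showed that MM can need exponentially many steps in the encoding length. Tight bounds for the cyclic method on equations were recently given by Yu and Diakonikolas \cite{yu}.

\paragraph{Sampling Kaczmarz Motzkin (SKM)}
De Loera, Haddock and Needell \cite{deloera} take the most violated row in a random sample of size $\beta$; see \cite{haddock} for a refined analysis on equations. Morshed, Islam and Noor-E-Alam \cite{source} proposed the generalized method GSKM, which mixes two successive SKM updates with a weight $\xi$, and the Nesterov type method PASKM. A heavy ball variant is studied in \cite{heavy}. The rates proved in \cite{source} are governed by $1/(mL^2)$, where $L$ is the Euclidean Hoffman constant, just as for SKM. That paper lists the adaptive choice of $(\beta_k,\delta_k,\xi_k)$ among its directions for future research.

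\paragraph{Acceleration and its limits}
For linear equations, Nesterov's scheme makes RK linear in $L$ \cite{liu}. Combining such schemes with greedy selection is known to be difficult \cite{lu}. A square-root gain can also come from taking $\delta$ close to $2$, as in Young's theory for consistently ordered matrices \cite{young} and in relaxed alternating projections onto two subspaces \cite{falt}. Averages of random or cyclic reflections were analyzed for equations by Steinerberger \cite{steinerberger} and Shao \cite{shao}, with worst-case bounds that are quadratic in the condition number. The quadratic oracle lower bound of Nemirovski and Yudin \cite{nemirovski} needs a dimension that grows with the number of iterations, and it fails in fixed dimension because of cutting-plane methods. The non-acceleration theorem of Goujaud, Taylor and Dieuleveut \cite{goujaud} concerns the heavy ball method with constant parameters on smooth functions. None of these results decides what adaptive parameters can achieve under the SKM selection rule.

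\medskip
In this work we settle that question in fixed dimension, for relaxations in $[0,2]$ and convex use of the history. We find the optimal worst-case iteration count, up to constant factors, for every sample size. With at most three sampled rows, a suitable sequence of relaxations makes SKM linear in the Hoffman constant on every consistent system. With four or more, there is a system on which the quadratic dependence survives every choice. The lower bound covers GSKM with adaptive $\xi_k\in[0,1]$ and both PASKM settings tested in \cite{source}. For $\beta\ge4$ it also covers the negative values of $\xi$ for which \cite{source} proves a linear rate. To our knowledge, neither side of this threshold was known.

Section \ref{sec:prelim} defines the class of methods and summarizes the contributions. Section \ref{sec:main} states the results, and Section \ref{sec:concl} discusses what is left open. The longer proofs are in three appendices.

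\section{Preliminaries \& Contributions}\label{sec:prelim}

\subsection{Notation}
The rows of $A$ are $a_i^T$, and $r_i(x)=a_i^Tx-b_i$ is the $i$th residual. We write $P$ for the feasible region, $\|\cdot\|$ for the Euclidean norm and $d(x,P)$ for the distance to $P$. For real $t$, put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For $t\in[0,1]$, put $\bar t=\sqrt{1-t^2}$. The Hoffman constants $H$ and $L$ are the smallest numbers such that
\[
d(x,P)\le H\max_i r_i(x)^+,\qquad d(x,P)\le L\,\|(Ax-b)^+\|\qquad\text{for all }x .
\]
They satisfy $L\le H\le\sqrt m\,L$.

\subsection{Assumptions}
All systems are consistent and have $\|a_i\|=1$, so $H\ge1$. A sample is a uniformly random set of $\beta$ distinct row indices, independent of the past. Our results hold for every rule that breaks ties between equal residuals.

\subsection{Convex Schemes}
At a point $y$, SKM draws a sample, selects a sampled row $i$ of largest residual, and moves to $z=y-\delta\,r_i(y)^+a_i$. For $\delta\in[0,2]$ and $p\in P$, expanding the square gives
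\begin{align}\label{eq:fejer}
\|z-p\|^2\le\|y-p\|^2-\delta(2-\delta)\big(r_i(y)^+\big)^2 .
\end{align}
The point $z$ lies between $y$ and its reflection. This suggests the following class of methods.

A \textit{convex scheme} starts from $K_0=\{x_0\}$. At iteration $k=0,1,\dots$ it performs three steps.
\begin{enumerate}
\item It chooses any point $y_k\in K_k$.
\item It draws a sample $\tau_k$, and a row $i\in\tau_k$ with largest $r_i(y_k)$ is selected.
\item It sets $K_{k+1}=\conv\big(K_k\cup\{y_k-2r_i(y_k)^+a_i\}\big)$.
\end{enumerate}
Its $k$th iterate $x_k$ may be any point of $K_k$. All choices may depend on $A$, $b$, the past samples and additional randomness. The \textit{halving time} $T$ is the first $k$ for which $K_k$ contains a point $x$ with $d(x,P)\le d(x_0,P)/2$.

We denote by $T^*(m,n,\beta,H)$ the supremum, over $m\times n$ systems with max-norm Hoffman constant at most $H$ and over starting points, of the infimum of $\E T$ over convex schemes.

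\subsection{Connection with GSKM and PASKM}
GSKM computes the SKM update $z_k$ of $x_k$ and sets
\[
x_{k+1}=(1-\xi_k)z_k+\xi_kz_{k-1},\qquad z_{-1}=z_0 .
\]
It is a convex scheme whenever $\delta_k\in[0,2]$ and $\xi_k\in[0,1]$, and its Ces\`aro averages also lie in $K_k$.

PASKM selects the row $i$ at $y_k=\alpha v_k+(1-\alpha)x_k$, where $v_0=x_0$. With $g_k=r_i(y_k)^+a_i$, it sets $x_{k+1}=y_k-\delta g_k$ and, for $\omega<1$,
\[
v_{k+1}=\omega v_k+(1-\omega)\Big(y_k-\frac{\gamma}{1-\omega}\,g_k\Big).
\]
Hence PASKM is a convex scheme if $\alpha\in[0,1]$, $\omega\in[0,1)$, $\delta\in[0,2]$ and $0\le\gamma\le2(1-\omega)$. Theorem 3.22 of \cite{source}, which supplies both parameter settings in its experiments, assumes the stronger inequality $\gamma+3\omega\le2$.

\subsection{Contributions}
Table \ref{tab:1} lists the order of $T^*$. The last column is the new result, with matching upper and lower bounds.

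\begin{table}[h]
\centering
\caption{Worst-case expected halving time for fixed $n\ge3$, $m\ge4$ and $H\ge10^7$.}\label{tab:1}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Sample size & SKM with $\delta=1$ & Best convex scheme (Theorem \ref{th:main})\\ \hline
$\beta=1$ & $O(mH^2)$ & $\Theta(mH)$\\ \hline
$\beta=2$ & $O(mH^2)$ & $\Theta(\min\{mH^2,m^2H\})$\\ \hline
$\beta=3$ & $O(mH^2)$ & $\Theta(\min\{mH^2,m^3H\})$\\ \hline
$4\le\beta\le m$ & $O(mH^2/\beta)$ & $\Theta(mH^2/\beta)$\\ \hline
\end{tabular}
\end{table}

For $\beta\ge4$ we also bound the convergence rate at every iteration (Theorem \ref{th:rate}). In that range, convex schemes improve the worst-case count $O(mL^2)$ of \cite{deloera,source} by at most a logarithmic factor (Corollary \ref{cor:L}). Theorem \ref{th:eq} treats the Motzkin method on equations.

\subsection{Geometric Interpretation}
Here is an informal picture of both proofs. Projections are slow near the axis of a thin cone, because all residuals there are small. Reflections in the walls of the cone build up an oscillation across the axis. Its amplitude grows linearly with time, and after about $H$ reflections one projection removes a constant fraction of the error. We show that the ability to request the most violated of any three rows is always enough to sustain this growth.

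A cone with three walls needs all three to keep the oscillation going. We add a cluster of highly correlated rows, each of which outranks a wall at the moment when that wall is needed. A sample of four rows always contains a member of the cluster.

\section{Main Results}\label{sec:main}

\subsection{Technical Tools}
A nonempty set $I$ of linearly independent unit vectors $a_i$ is a \textit{corral} if there are a unit vector $e$, a number $\sigma>0$ and weights $\lambda_i>0$ of sum one such that
\[
\sum_{i\in I}\lambda_ia_i=\sigma e,\qquad a_i^Te=\sigma\quad(i\in I).
\]
The notion comes from Wolfe's minimum-norm algorithm \cite{wolfe}. We call $e$ the \textit{axis} and $\sigma$ the \textit{margin}. For a corral of rows, the \textit{depth} at $x$ is $u_I(x)=\sigma^{-1}\sum_{i\in I}\lambda_ir_i(x)$. The first two lemmas produce corrals of large depth.

\begin{lemma}\label{lem:chain}
Let $w=\sum_{i\in J}\mu_ia_i$, where $\mu_i\ge0$ and the $a_i$ are linearly independent unit vectors. There are corrals in $J$, with axes $e_j$ and margins $\sigma_j$, and numbers $t_j>0$ such that
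\[
w=\sum_jt_je_j,\qquad \sum_j\frac{t_j}{\sigma_j}=\sum_i\mu_i,\qquad \sum_jt_j\le\sqrt{|J|}\,\|w\| .
\]
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

\begin{lemma}\label{lem:deep}
For every $x\notin P$, some corral of rows has margin at least $1/(2H)$ and depth at least $d(x,P)/(2\sqrt n)$ at $x$.
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

The lower bounds rest on a planar inequality. Put $c(\psi)=(\cos\psi,\sin\psi)$ and
\begin{gather*}
c_1=c(0^\circ),\qquad c_2=c(80^\circ),\qquad c_3=c(190^\circ),\\
h(v)=\max\big\{c(105^\circ)^Tv,\ \|v\|\cos70^\circ\big\},\qquad
g(v)=18\big(c(275^\circ)^Tv+40\,h(v)\big).
\end{gather*}
The function $g$ is convex, positively homogeneous, nonnegative and $750$-Lipschitz. It decreases under every approximate reflection along a $c_i$ that is not outranked by a given direction between $2^\circ$ and $8^\circ$.

\begin{lemma}\label{lem:plane}
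Let $\eta=10^{-4}$, $\vartheta\in[2^\circ,8^\circ]$, $i\in\{1,2,3\}$, $v\ne0$ and $t>0$. If
\[
|t-c_i^Tv|\le\eta\|v\|\qquad\text{and}\qquad(c(\vartheta)-c_i)^Tv\le\eta\|v\|,
\]
then $g(v-2tc_i)\le g(v)-3t$.
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

\subsection{Lower Bounds for Convex Schemes}
Let $\ell\ge1$ and $m\ge4\ell$ be integers, let $0<\varepsilon\le10^{-7}$, and put $\zeta=1000\varepsilon$. Write $x=(v,u)\in\R^2\times\R$. The system $S(m,\ell,\varepsilon)$ has $b=0$ and two kinds of rows:
\begin{itemize}
\item $3\ell$ \textit{walls}, namely $\ell$ copies of $(\bar\varepsilon c_i,\ \varepsilon)$ for each $i=1,2,3$;
\item $m-3\ell$ \textit{cluster rows} $(\bar\zeta c(\vartheta_j),\ -\zeta)$, with arbitrary angles $\vartheta_j\in[2^\circ,8^\circ]$.
\end{itemize}
For $\ell=1$ all rows can be distinct. The starting point is $x_0=(0,1)$.

\begin{lemma}\label{lem:hoff}
The system $S(m,\ell,\varepsilon)$ has $P=\{0\}$, $H=1/\varepsilon$ and $H^2/(3\ell)\le L^2\le H^2/\ell$.
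\end{lemma}
\begin{proof}See Appendix 2.\end{proof}

We measure progress by
\[
\Psi(x)=u-\varepsilon g(v).
\]
This function is concave, so averaging cannot lower its minimum over the history. It satisfies $\Psi(x_0)=1$ and $\Psi(x)\le\|x\|$. Put $C_0=4\cdot10^{11}$; we have not optimized any constants.

\begin{lemma}\label{lem:step}
Suppose that $\Psi(x)>0$ and that a row $a$ has residual $r>0$ at $x$. Let $x'=x-2ra$.
\begin{enumerate}
\item If $a$ is a cluster row, then $\Psi(x')\ge\Psi(x)+\varepsilon r/2$.
\item If $a$ is a wall and $r$ is at least the residual of some cluster row, then $\Psi(x')\ge(1-C_0\varepsilon^2)\Psi(x)+\varepsilon r/2$.
\item If $a$ is any wall, then $\Psi(x')\ge\Psi(x)-1502\,\varepsilon r$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix 2.\end{proof}

\begin{theorem}\label{th:rate}
Let $4\le\beta\le m$ and $H\ge10^7$. On $S(m,1,1/H)$, the iterates of every convex scheme satisfy
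\[
\E\big[d(x_k,P)^2\big]\ge\Big(1-\frac{6C_0\beta}{mH^2}\Big)^k d(x_0,P)^2\qquad\text{for all }k\ge0 .
\]
The same holds for GSKM with adaptive $\delta_k\in[0,2]$ and $\xi_k\in[-10^{-5},0]$.
\end{theorem}
\begin{proof}See Appendix 2.\end{proof}

\begin{remark}
In \cite{source}, a linear rate for GSKM is proved when $0<\delta<2$ and $\xi\in[0,1]\cup Q_2$. The values $\xi\in Q_2$ are nonpositive and satisfy
\[
|\xi|\big(1-\sqrt{h_\delta}+\delta\sqrt{\mu_2}\big)<1-\sqrt{h_\delta},
\qquad h_\delta=1-\delta(2-\delta)\mu_1,\qquad \mu_2\ge\mu_1=\frac1{mL^2}.
\]
The right side of the first inequality is at most $2\delta\mu_1$, so $|\xi|\le2\sqrt{\mu_1}\le2/H$. Theorem \ref{th:rate} therefore covers every fixed $\xi$ in that range.
\end{remark}

The next theorem allows samples that miss the cluster.

\begin{theorem}\label{th:halve}
For $1\le\beta\le m$, put $p=\min\{1,3\ell\beta/m\}$ and $p_0=\binom{3\ell}{\beta}\big/\binom m\beta$. On $S(m,\ell,\varepsilon)$, every convex scheme has
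\[
\E T\ge\frac1{2C_0\,(p\,\varepsilon^2+p_0\,\varepsilon)} .
\]
If $\ell=1$ and the scheme chooses each sample size $\beta_k\ge4$ adaptively before drawing, then $\E\sum_{k<T}\beta_k\ge mH^2/(6C_0)$.
\end{theorem}
\begin{proof}See Appendix 2.\end{proof}

\begin{corollary}\label{cor:L}
There is an absolute constant $c>0$ with the following property. Let $4\le\beta\le m$ and $\Lambda\ge10^7$. On some $m\times3$ system with $\Lambda/\sqrt3\le L\le\Lambda$, and from some starting point, every convex scheme has $\E T\ge c\,mL^2/\beta$. If $\beta\ge2\ln(m\Lambda^2)$, the system can be chosen so that $\E T\ge c\,mL^2$.
\end{corollary}
\begin{proof}
Use Theorem \ref{th:halve} with $\varepsilon=1/(\Lambda\sqrt\ell)$. For the first claim take $\ell=1$, so that $p_0=0$. For the second take $\ell=\lfloor m/4\rfloor\ge m/7$, so that $p_0\le(3/4)^\beta\le(m\Lambda^2)^{-1/2}\le\varepsilon$.
\end{proof}

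For equations, written as pairs of inequalities, the Motzkin rule selects a residual of largest absolute value. The same obstruction occurs there, with small constants.

\begin{theorem}\label{th:eq}
Let $0<\varepsilon\le1/50$. Consider the six equations $Ax=0$ in $\R^3$ with rows
\[
\big(\bar\varepsilon\,c(120^\circ i),\ \varepsilon\big),\qquad
\big(c(120^\circ i+90^\circ),\ 0\big),\qquad i=1,2,3 .
\]
Then $\lambda_{\min}=\lambda_{\min}(A^TA)=3\varepsilon^2$. From $x_0=(0,0,1)$, every convex scheme with the Motzkin rule satisfies
\[
\|x_k\|\ge(1-11\lambda_{\min})^{k+1}\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}See Appendix 2.\end{proof}

By \eqref{eq:fejer}, plain projections already give $\|x_k\|^2\le(1-\lambda_{\min}/6)^k$ on this system.

\subsection{Acceleration with at Most Three Sampled Rows}
A \textit{triple step} names three row indices and replaces $x$ by $x-2r_i(x)^+a_i$, where $i$ has the largest residual among the three. Its \textit{size} is $r_i(x)^+$. We show that triple steps can make the average size comparable to the depth of any given corral. The delicate case is a corral of two rows, since a third row must be named and may interfere.

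\begin{lemma}\label{lem:pair}
Let two rows form a corral of margin $\sigma$ and depth $u_0>0$ at the current point, and take any third row. Repeat the triple step on these three rows. For some $1\le k\le2/\sigma$, the first $k$ steps have average size at least $10^{-6}u_0$.
\end{lemma}
\begin{proof}See Appendix 3.\end{proof}

\begin{lemma}\label{lem:pump}
There are constants $1\le B_1\le B_2\le\cdots$ with the following property. Let $I$ be a corral of at most $s$ rows, with margin $\sigma$ and depth $u_0>0$ at the current point. Let $J\supseteq I$ contain at least three rows. One can choose triple steps within $J$ so that, for some $1\le k\le B_s/\sigma$, the first $k$ steps have average size at least $u_0/B_s$.
\end{lemma}
\begin{proof}See Appendix 3.\end{proof}

\begin{theorem}\label{th:upper}
Let $m\ge3$ and $\beta\le3$. For every system \eqref{eq:LF} and every $x_0$, there is an adaptive choice of $\delta_k\in\{0,1,2\}$ with which the SKM iterate reaches distance at most $d(x_0,P)/2$ from $P$ in at most $C_n\binom m\beta H$ expected iterations. The constant $C_n$ depends only on $n$. The choice of $\delta_k$ uses $A$, $b$ and the samples up to and including $\tau_k$.
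\end{theorem}
\begin{proof}See Appendix 3.\end{proof}

Theorem \ref{th:upper} counts iterations only. Its parameter rule uses the projection onto $P$, and our bound on $C_n$ is doubly exponential in $n$. It shows what the best parameters achieve and is not intended as a solver.

\subsection{The Optimal Iteration Count}

\begin{theorem}\label{th:main}
Let $n\ge3$, $m\ge4$ and $H\ge10^7$. Then
\[
T^*(m,n,\beta,H)=
\begin{cases}
\Theta\big(\min\{mH^2,\ m^\beta H\}\big),&1\le\beta\le3,\\[2pt]
\Theta\big(mH^2/\beta\big),&4\le\beta\le m .
\end{cases}
\]
The upper constant in the first line depends only on $n$. The other three constants are absolute.
\end{theorem}
\begin{proof}
For the lower bounds, append zero columns to $S(m,1,1/H)$ and apply Theorem \ref{th:halve}. We have $p\le3\beta/m$. Also $p_0\le(3/m)^\beta$ if $\beta\le3$, and $p_0=0$ if $\beta\ge4$.

For the upper bounds, first run SKM with $\delta=1$ and argue as in \cite{agmon}. By \eqref{eq:fejer} the distance to $P$ never increases. With probability at least $\beta/m$ the sample contains a most violated row, and then the squared distance is multiplied by at most $1-H^{-2}$. At most $3H^2$ such iterations halve the distance, so $\E T\le3mH^2/\beta$. Theorem \ref{th:upper} gives the remaining bound.
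\end{proof}

\section{Conclusion}\label{sec:concl}
Within convex schemes, the sample size decides whether adaptive parameters can accelerate SKM on every system. Up to three sampled rows allow a count that is linear in the Hoffman constant, at the price of a factor $m$ for each sampled row. From four rows on, plain SKM with $\delta=1$ is optimal in the worst case up to an absolute constant. Our upper bounds use no history, so in fixed dimension convex averaging does not change the worst-case order at any sample size. These are worst-case statements and are consistent with the gains observed on particular instances in \cite{source}.

\paragraph{Future Research}
Our lower bounds do not cover strongly negative $\xi$, sequences $\xi_k$ that change sign, or PASKM with $\gamma>2(1-\omega)$. We have not determined the dependence on $n$ for $\beta\le3$. It would also be useful to know whether a rule that sees only the sampled residuals can attain the bound of Theorem \ref{th:upper}.

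\section*{Appendix 1}

\paragraph{Proof of Lemma \ref{lem:chain}}
If $\mu=0$, take empty sums. Otherwise let $J_1$ be the support of $\mu$, and let $\sigma_1e_1$ be the point of least norm in $\conv\{a_i:i\in J_1\}$, with $\|e_1\|=1$. Linear independence gives $\sigma_1>0$. Optimality gives $a_i^Te_1\ge\sigma_1$ on $J_1$, with equality on the support of the convex weights $\lambda$ of this point. That support is therefore a corral.

Subtract from $\mu$ the largest multiple $\kappa\lambda$ that leaves it nonnegative, and put $t_1=\kappa\sigma_1$. The support shrinks. Repeating this at most $|J|$ times gives the two identities.

For $l>j$, the axis $e_l$ is a nonnegative combination of vectors in the $j$th support, so $e_j^Te_l\ge0$. Hence $\|w\|^2\ge\sum_jt_j^2$, and the Cauchy--Schwarz inequality gives the last claim. \qed

\paragraph{Proof of Lemma \ref{lem:deep}}
Let $p$ be the projection of $x$ onto $P$, and put $w=x-p$ and $d=\|w\|$. Let $J$ be the set of rows active at $p$.

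Suppose that $a_i^Ty\le1$ for all $i\in J$. For small $t>0$, all residuals at $p+ty$ are at most $t$. Since $P\subseteq\{z:w^T(z-p)\le0\}$,
\[
t\,w^Ty/d\le d(p+ty,P)\le Ht .
\]
Thus $\max\{w^Ty:a_i^Ty\le1,\ i\in J\}\le Hd$. A basic optimal solution of the dual linear program writes $w=\sum_i\mu_ia_i$ with $\mu\ge0$ and $\sum_i\mu_i\le Hd$, using linearly independent active rows.

Apply Lemma \ref{lem:chain}. The rows are active at $p$, so the $j$th corral has depth $e_j^Tw$ at $x$. The terms with $\sigma_j<1/(2H)$ have $\sum t_j\le d/2$. They contribute at most $d^2/2$ to $d^2=\sum_jt_je_j^Tw$. The other terms have $\sum t_j\le\sqrt n\,d$, so one of them has $e_j^Tw\ge d/(2\sqrt n)$. \qed

\paragraph{Proof of Lemma \ref{lem:plane}}
By homogeneity, assume $v=c(\psi)$, and put $v'=v-2tc_i$. We have $t\le1+\eta$ and $c_i^Tv>-\eta$, so the angle between $v$ and $c_i$ is less than $90.01^\circ$. Moreover $\|v'\|^2=1+4t(t-c_i^Tv)\le1+4\eta t$, which gives
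\begin{align}\label{eq:norm}
\|v'\|\cos70^\circ\le\cos70^\circ+\eta t .
\end{align}

\textit{Case $i=3$.} Since $c(105^\circ)^Tc_3>0$, the linear piece of $h$ decreases. With \eqref{eq:norm} we get $h(v')\le h(v)+\eta t$. Since $c(275^\circ)^Tc_3=\sin5^\circ>0.087$,
\begin{align}\label{eq:drop}
g(v)-g(v')\ge18\,(2\sin5^\circ-40\eta)\,t\ge3t .
\end{align}

\textit{Case $i=1$.} Here $|\psi|<90.01^\circ$, and the second hypothesis reads $2\sin(\vartheta/2)\sin(\psi-\vartheta/2)\le\eta$. Hence
\[
\sin(\psi-\vartheta/2)\le\frac{\eta}{2\sin1^\circ}<\sin0.2^\circ,
\]
and so $\psi\le4.2^\circ$. The point $v'$ is within $2\eta$ of the exact reflection $c(180^\circ-\psi)$, whose angle lies in $[175.8^\circ,270.01^\circ]$. Therefore
\[
c(105^\circ)^Tv'\le\cos70.8^\circ+2\eta<\cos70^\circ .
\]
With \eqref{eq:norm} we again get $h(v')\le h(v)+\eta t$. Since $c(275^\circ)^Tc_1=\sin5^\circ$, the bound \eqref{eq:drop} holds.

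\textit{Case $i=2$.} Here $-10.01^\circ<\psi<170.01^\circ$, and the second hypothesis reads
\[
2\sin(40^\circ-\vartheta/2)\,\sin(\psi-40^\circ-\vartheta/2)\ge-\eta .
\]
Hence $\psi\ge40.99^\circ$. It follows that $h(v)=c(105^\circ)^Tv\ge\cos65.01^\circ>\cos70^\circ+0.08$. The linear piece of $h$ decreases by $2t\cos25^\circ$. By \eqref{eq:norm}, the other piece at $v'$ is at most $h(v)-0.08+\eta t$. Thus $h(v')\le h(v)-0.07t$, and
\[
g(v)-g(v')\ge18\,(2.8-2)\,t\ge3t .
\]
This proves the lemma. \qed

\section*{Appendix 2}

\paragraph{Proof of Lemma \ref{lem:hoff}}
Every direction in the plane is within $85^\circ$ of some $c_i$. So at least $\ell$ walls have residual at least $\|v\|/12+\varepsilon u$. If $u\ge0$, this is at least $\varepsilon\|x\|$. If $u<0$ and $\|v\|\ge36\varepsilon|u|$, it is at least $\|v\|/36+\varepsilon|u|\ge\varepsilon\|x\|$. In the remaining case, every cluster row has residual at least $1000\varepsilon|u|-\|v\|\ge\varepsilon\|x\|$.

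Thus at least $\ell$ residuals are at least $\varepsilon\|x\|$ at every $x$. This gives $P=\{0\}$, $H\le1/\varepsilon$ and $L^2\le1/(\ell\varepsilon^2)$. At $x_0$ exactly $3\ell$ rows are violated, each by $\varepsilon$, which gives the lower bounds. \qed

\paragraph{Proof of Lemma \ref{lem:step}}
A reflection moves $v$ by at most $2r$, so it changes $\varepsilon g(v)$ by at most $1500\varepsilon r$. A cluster row raises $u$ by $2000\varepsilon r$, and a wall lowers $u$ by $2\varepsilon r$. This proves parts 1 and 3.

For part 2, let $a=(\bar\varepsilon c_i,\varepsilon)$, and note that $u\ge\Psi(x)>0$. First suppose $\|v\|\ge10^8\varepsilon u$. Put $t=\bar\varepsilon r$, so that $v'=v-2tc_i$. Then
\[
|t-c_i^Tv|=|\bar\varepsilon\varepsilon u-\varepsilon^2c_i^Tv|\le\eta\|v\| .
\]
By assumption, $\bar\varepsilon c_i^Tv+\varepsilon u\ge\bar\zeta c(\vartheta)^Tv-\zeta u$ for some cluster angle $\vartheta$. Hence
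\[
(c(\vartheta)-c_i)^Tv\le1001\,\varepsilon u+(\varepsilon^2+\zeta^2)\|v\|\le\eta\|v\| .
\]
Lemma \ref{lem:plane} gives $\Psi(x')-\Psi(x)\ge-2\varepsilon r+3\varepsilon\bar\varepsilon r\ge\varepsilon r/2$.

Now suppose $\|v\|<10^8\varepsilon u$. Then $\varepsilon g(v)\le750\cdot10^8\varepsilon^2u\le u/2$, so $u\le2\Psi(x)$. Also $r\le\|v\|+\varepsilon u\le2(10^8+1)\varepsilon\Psi(x)$. By part 3,
\[
\Psi(x')-\Psi(x)-\varepsilon r/2\ge-1503\,\varepsilon r\ge-C_0\varepsilon^2\Psi(x).
\]
This proves part 2. \qed

\paragraph{Proof of Theorem \ref{th:rate}}
Put $\varepsilon=1/H$. Let $\rho_k=1-C_0\varepsilon^2$ if $\tau_k$ contains a wall, and $\rho_k=1$ otherwise. In both cases $\rho_k\ge0.99$. There are only three walls, so every sample contains a cluster row. Part 1 or part 2 of Lemma \ref{lem:step} therefore applies to any violated selected row, as long as $\Psi$ is positive at the query point.

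For a convex scheme, put $M_k=\min_{K_k}\Psi$. Concavity and induction give $M_{k+1}\ge\rho_kM_k>0$. Hence
\begin{align}\label{eq:prod}
\|x_k\|\ge\Psi(x_k)\ge\prod_{j<k}\rho_j .
\end{align}
The $\rho_j$ are independent, and a sample contains a wall with probability at most $3\beta/m$. So $\E\rho_j^2\ge1-6C_0\beta\varepsilon^2/m$, and the first claim follows.

For GSKM with $\xi_k\in[-10^{-5},0]$, it is enough to prove \eqref{eq:prod} again. Use the norm $\|(v,u)\|_*=|u|+750\varepsilon\|v\|$. In this norm $\Psi$ is $1$-Lipschitz, and every row has norm at most $1750\varepsilon$. If $\Psi(x_k)>0$, then Lemma \ref{lem:step} and concavity between $x_k$ and its reflection give
\[
\Psi(z_k)\ge\rho_k\Psi(x_k)+\|z_k-x_k\|_*/7000 .
\]
Put $D_0=0$ and $D_{k+1}=\|x_{k+1}-z_k\|_*$. Since $x_{k+1}-z_k=|\xi_k|(z_k-z_{k-1})$, we have
\[
D_{k+1}\le10^{-5}\big(D_k+\|z_k-x_k\|_*\big).
\]
Consequently
\[
\Psi(x_{k+1})-D_{k+1}\ge\Psi(z_k)-2D_{k+1}\ge\rho_k\big(\Psi(x_k)-D_k\big).
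\]
By induction $\Psi(x_k)-D_k\ge\prod_{j<k}\rho_j>0$, which implies \eqref{eq:prod}. \qed

\paragraph{Proof of Theorem \ref{th:halve}}
Since $b=0$, reflections preserve the norm. So $K_k$ lies in the unit ball and all residuals on it are at most one. Put $M_k=\min_{K_k}\Psi\le1$, and let $T'$ be the first $k$ with $M_k\le1/2$. Then $T'\le T$. For $k<T'$, Lemma \ref{lem:step} and concavity give
\[
M_k-M_{k+1}\le C_0\varepsilon^2\,\mathbf 1[\tau_k\text{ contains a wall}]
+C_0\varepsilon\,\mathbf 1[\tau_k\text{ contains no cluster row}] .
\]
Given the past, these events have probabilities at most $p$ and $p_0$. The event $\{k<T'\}$ is determined before $\tau_k$ is drawn. We may assume $\E T'<\infty$. Summing over $k<T'$ and taking expectations gives
\[
1/2\le C_0\,(p\,\varepsilon^2+p_0\,\varepsilon)\,\E T' .
\]
If $\ell=1$ and $\beta_k\ge4$, the two conditional probabilities are at most $3\beta_k/m$ and $0$. The same sum then gives $1/2\le(3C_0\varepsilon^2/m)\,\E\sum_{k<T'}\beta_k$. \qed

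\paragraph{Proof of Theorem \ref{th:eq}}
Write $x=(v,u)$, $q_i=c(120^\circ i)$ and $a_i=(\bar\varepsilon q_i,\varepsilon)$. The matrix $A^TA$ is diagonal, with entries $\frac32(1+\bar\varepsilon^2)$, $\frac32(1+\bar\varepsilon^2)$ and $3\varepsilon^2$. Define
\[
l_i(x)=\bar\varepsilon u-\varepsilon q_i^Tv,\qquad
\Phi_i(x)=l_i(x)-10\varepsilon|a_i^Tx|,\qquad \Phi=\min_i\Phi_i .
\]
The function $\Phi$ is concave, $\Phi(x)\le\|x\|$ and $\Phi(x_0)=\bar\varepsilon\ge1-33\varepsilon^2$. As in the proof of Theorem \ref{th:rate}, it suffices to show that the selected reflection $x'$ of a point $x$ with $\Phi(x)>0$ satisfies
\begin{align}\label{eq:eqstep}
\Phi(x')\ge(1-33\varepsilon^2)\Phi(x).
\end{align}
Reflection in a row with last coordinate zero permutes the $\Phi_i$, so it preserves $\Phi$.

Suppose that $a_i$ is selected. The gradient of $l_i$ is orthogonal to $a_i$. Hence $r=|a_i^Tx|$, $l=l_i(x)>0$ and $\Phi_i$ have the same values at $x$ and $x'$. Let $s=q_i^Tv$, and let $t$ be the coordinate of $v$ orthogonal to $q_i$. The reflection preserves $t$. The identities
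\[
s=\bar\varepsilon\,a_i^Tx-\varepsilon l,\qquad u=\varepsilon\,a_i^Tx+\bar\varepsilon l
\]
and their counterparts at $x'$ give
\[
|s|\ge\bar\varepsilon r-\varepsilon l,\qquad |s'|\le r+\varepsilon l,\qquad |u'|\le\varepsilon r+l .
\]
Up to sign, two rows with last coordinate zero make angles $\pm30^\circ$ with $q_i$. Since $a_i$ was selected, $\frac{\sqrt3}2|s|+\frac12|t|\le r$. Therefore $|t|\le0.3r+\sqrt3\,\varepsilon l$. For $j\ne i$ it follows that
\[
|q_j^Tv'|\le\tfrac12|s'|+\tfrac{\sqrt3}2|t|\le0.76r+2\varepsilon l,
\qquad |a_j^Tx'|\le0.8r+3\varepsilon l .
\]
Thus
\[
\Phi_j(x')-\Phi_i(x')=\varepsilon(s'-q_j^Tv')+10\varepsilon\big(r-|a_j^Tx'|\big)
\ge0.2\,\varepsilon r-33\varepsilon^2l .
\]
Substitute $l=\Phi_i(x)+10\varepsilon r$ and use $330\varepsilon^2<0.2$. The right side is then at least $-33\varepsilon^2\Phi_i(x)$. So $\Phi(x')\ge(1-33\varepsilon^2)\Phi_i(x)$, which proves \eqref{eq:eqstep}. \qed

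\section*{Appendix 3}

\paragraph{Proof of Lemma \ref{lem:pair}}
Rescale $x$ and $b$ so that $u_0=1$, and put $\theta=10^{-3}$. Number the corral rows $1,2$ and the third row $3$. After swapping $1$ and $2$ if necessary, we can write
\[
a_1=\bar\sigma q+\sigma e,\qquad a_2=-\bar\sigma q+\sigma e,\qquad a_3=\bar\phi q+\phi f .
\]
Here $q,e,f$ are unit vectors, $e$ and $f$ are orthogonal to $q$, and $0\le\phi\le1$. There are affine functions $v,u,y$ with gradients $q,e,\phi f$ such that
\[
r_1=\bar\sigma v+\sigma u,\qquad r_2=-\bar\sigma v+\sigma u,\qquad r_3=\bar\phi v+y .
\]
The function $u$ is the depth. A subscript $0$ denotes an initial value.

Every step has size at least $\bar\sigma|v|+\sigma u$. If $\sigma\ge\theta/100$ or $|v_0|\ge\theta/2$, the first step has size at least $\theta/100$, and we take $k=1$. Assume from now on that $\sigma<\theta/100$ and $|v_0|<\theta/2$.

\medskip\noindent
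\textbf{Case 1: $\phi\le\sigma$ or $y_0\ge\theta\phi$.}
Put $\nu=\max\{\phi,\sigma\}$ and $G=r_2+\max\{r_1,r_3\}$. We first check that $G_0\ge\theta\nu/2$. If $\phi\le\sigma$, this follows from $G_0\ge2\sigma$. Otherwise $0\le\bar\sigma-\bar\phi\le\phi^2$, and
\[
G_0\ge y_0-\phi^2|v_0|\ge\theta\phi/2 .
\]

The vectors $a_1,-a_2,a_3$ make angles at most $\arcsin\nu$ with $q$, so their pairwise inner products lie in $[1-2\nu^2,1]$. A step of size $r$ therefore changes each of $r_1+r_2$ and $r_3+r_2$ by at most $4\nu^2r$.

Let $R$ be the total size of the first $k=\lceil1/\nu\rceil$ steps, and suppose that $R<G_0/(8\nu^2)$. Then $G>G_0/2$ throughout, so all steps have positive size. The selected row belongs to one of the pairs $\{1,2\}$, $\{3,2\}$ whose residual sum equals $G$ before the step. After the step, this sum is at least $G_0-4\nu^2R>G_0/2$, and the selected row has residual $-r$. The next step therefore has size at least $r+G_0/2$. The first step has size at least $G_0/2$, so $R\ge k^2G_0/4$. This contradicts the supposition.

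Hence $R\ge G_0/(8\nu^2)\ge\theta/(16\nu)\ge\theta k/32$, and $k\le2/\nu\le2/\sigma$.

\medskip\noindent
\textbf{Case 2: $\phi>\sigma$ and $y_0<\theta\phi$.}
Put $z=y/\phi$ and $N=\big(v^2+(z^+)^2\big)^{1/2}$, so that $z_0<\theta$ and $N_0\le2\theta$. Take $k=\lfloor\theta/\sigma\rfloor\ge100$. We show by induction that
\begin{align}\label{eq:boot}
N\le6\theta,\qquad |u-1|\le1/2
\end{align}
during these $k$ steps.

Suppose \eqref{eq:boot} holds before a step. Its size $r$ then satisfies
\[
|v|<\bar\sigma|v|+\sigma u\le r\le N+\sigma u\le7\theta .
\]
If row $1$ or $2$ is selected, which we call a \textit{pair step}, then $|v'|=(1-2\sigma^2)|v|+2\bar\sigma\sigma u$. So $|v|$ increases by an amount between $\sigma/2$ and $3\sigma$. Each of $z$ and $u$ changes by at most $2\sigma r\le14\theta\sigma$. In particular, $N$ increases by at most $4\sigma$.

If row $3$ is selected, then $\phi z=r-\bar\phi v>0$. The vector $(v,z)$ is replaced by $(v,z)-2r(\bar\phi,\phi)$, which has the same length. So $N$ does not increase, and $z'\ge-6\theta$. The step lowers $z$ by $2\phi r$ and changes $u$ by at most this amount.

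It follows that $N\le2\theta+4\sigma k\le6\theta$ after the step. The pair steps so far contribute at most $14\theta^2$ to the total variation of $z$, and at most the same to that of $u$. Since $z_0<\theta$, and $z\ge-6\theta$ after each selection of row $3$, those selections lower $z$ by at most $7\theta+14\theta^2$ in total. Thus $|u-1|\le7\theta+28\theta^2\le1/2$. This proves \eqref{eq:boot}.

Next we bound the losses of $|v|$. After row $3$ is selected, its residual is $-r=\bar\phi v'+\phi z'$. Hence
\[
|v'|\ge r+\phi z'\ge|v|-(z')^- .
\]
Before row $3$ can be selected again, pair steps must make $z$ positive. So all selections of row $3$, except possibly the last, together lower $|v|$ by at most $14\theta^2$. Also, row $3$ is never selected twice in succession, because its residual becomes negative while $r_1+r_2>0$.

Choose an interval of at least $(k-1)/2$ consecutive steps that avoids the last selection of row $3$, if there is one. At least $k/5$ of its steps are preceded by $k/4$ or more steps of the interval. Each of them is preceded by at least $k/8-1/2\ge0.12k$ pair steps of the interval. Since $\sigma k\ge0.99\theta$, its size satisfies
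\[
r>|v|\ge0.06\,\sigma k-14\theta^2\ge\theta/25 .
\]
The average size of the first $k$ steps is therefore at least $\theta/125>10^{-6}$. \qed

\paragraph{Proof of Lemma \ref{lem:pump}}
A corral of one row has margin $1$, and its depth is its residual. One triple step containing that row is then enough. With Lemma \ref{lem:pair}, we may take $B_1=B_2=10^6$.

Let $|I|=s\ge3$, put $B=B_{s-1}$, and rescale so that $u_0=1$. We use only triples within $I$.

\textit{Coordinates.} Choose a point $o$ with $r_i(o)=0$ for all $i\in I$. Let $e$ be the axis, and let $V$ be its orthogonal complement in the span of the rows of $I$. Write $a_i=\bar\sigma q_i+\sigma e$ with unit vectors $q_i\in V$. Let $u=e^T(x-o)=u_I(x)$, and let $v$ be the projection of $x-o$ onto $V$. Then
\[
r_i(x)=\bar\sigma q_i^Tv+\sigma u .
\]
A step of size $r$ within $I$ preserves $u^2+\|v\|^2$ and lowers $u$ by $2\sigma r$.

\textit{A smaller corral.} The $s$ vectors $q_i$ span the $(s-1)$-dimensional space $V$. Their only linear relation, up to scaling, is $\sum_i\lambda_iq_i=0$, and all $\lambda_i$ are positive. So every proper subset is linearly independent. By adding a suitable multiple of the relation, we can write $v$ as a nonnegative combination of a proper subset.

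By Lemma \ref{lem:chain} and $\|v\|^2=\sum_jt_je_j^Tv$, some proper subset $I'$ is a corral of the $q_i$ whose axis $e'$ satisfies $e'^Tv\ge\|v\|/\sqrt s$. If $v=0$, take any singleton. Let $\kappa$ be the margin of this corral.

With the same weights, the rows in $I'$ average to $w=\bar\sigma\kappa e'+\sigma e$, and $a_i^Tw=\|w\|^2$ for $i\in I'$. So $I'$ is also a corral of rows. Its margin $\sigma'=\|w\|$ satisfies $\sigma\le\sigma'\le\bar\sigma\kappa+\sigma$. If $u>0$, its depth satisfies
\begin{align}\label{eq:sub}
u_{I'}(x)=\frac{\bar\sigma\kappa\,e'^Tv+\sigma u}{\sigma'}
\ge\max\Big\{\frac{\min\{\|v\|,u\}}{\sqrt s},\ \frac{\sigma u}{\sigma'}\Big\}.
\end{align}
A \textit{call} chooses $I'$ at the current point and applies the induction hypothesis to $I'\subset I$. It takes $k$ steps, where $1\le k\le B/\sigma'\le B/\sigma$. Its total size $R$ is at least $k\,u_{I'}(x)/B$.

\textit{Repeating the calls.} If $\|v\|\ge1/2$ initially, one call has average size at least $1/(2B\sqrt s)$, and we stop.

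Otherwise, make calls until one of them ends with $u<7/8$. Each call starts with $u\ge7/8$ and $u^2+\|v\|^2\le5/4$, so $\|v\|\le u\le1$ at its start. Put $D=3B^2\sqrt s$. Averaging the two bounds in \eqref{eq:sub} and using $1/\sigma'\ge k/B$, we get
\[
R\ge k\,(\|v\|+\sigma k)/D .
\]
Suppose the call ends at $(v_+,u_+)$ with $u_+\ge7/8$. Then
\[
\|v_+\|^2=\|v\|^2+2\sigma R\,(u+u_+)
\ge\|v\|^2+\frac{2\sigma k}{D}\big(\|v\|+\sigma k\big)
\ge\Big(\|v\|+\frac{\sigma k}{D}\Big)^2 .
\]
Since $\|v_+\|\le1$, all such calls together take at most $D/\sigma$ steps. The process therefore stops within $(D+B)/\sigma$ steps. By then $u$ has dropped by more than $1/8$, so the total size exceeds $1/(16\sigma)$.

Both alternatives satisfy the lemma with $B_s=16(D+B)$. \qed

\paragraph{Proof of Theorem \ref{th:upper}}
SKM can carry out any prescribed triple step. Fix a $\beta$-subset of the triple that contains one of its rows of largest residual. Use $\delta_k=0$ until this subset is drawn, and then use $\delta_k=2$. The selected row has the largest residual in the triple, and the expected number of iterations is $\binom m\beta$.

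We proceed in rounds. Let a round start at $x\notin P$, let $p$ be its projection onto $P$, and put $d=\|x-p\|$. Take the corral of Lemma \ref{lem:deep}, which has at most $n$ rows. Follow Lemma \ref{lem:pump}, with $J$ the set of all rows. Within $2B_nH$ triple steps, some step has size at least $d/(2\sqrt nB_n)$. At the first such step, use $\delta_k=1$ in place of $\delta_k=2$ and end the round.

By \eqref{eq:fejer}, the reflections do not increase the distance to $p$, and the final projection lowers its square by at least $d^2/(4nB_n^2)$. So each round multiplies the squared distance to $P$ by at most $1-1/(4nB_n^2)$. After $\lceil8nB_n^2\rceil$ rounds the distance has halved. The theorem follows with $C_n=2B_n\lceil8nB_n^2\rceil$. \qed

\end{document}
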